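\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{\textbf{A Short Proof of Pareto-Clarke Criticality for the Inexact Restoration Direct Multisearch Filter Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DMS-FILTER-IR is a direct search method of Silva and Cust\'odio for constrained multiobjective optimization. Their main theorem states that a refined point is Pareto-Clarke critical when its refining directions are dense in the tangent cone. The known proof first treats hypertangent directions and then reaches the tangent cone through a theorem of Rockafellar and a limit formula of Audet and Dennis. We give a self-contained proof in a single stage, which needs neither result. The poll center and a rejected poll point are translated together along one fixed hypertangent vector. This yields a lower bound on the largest Clarke-Jahn derivative along every direction of the space, and the theorem is a special case of the bound.
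\end{abstract}

\section{Introduction}
\label{sec:int}

In multiobjective optimization several criteria compete, and one looks for points where no criterion can be improved without harming another. When the criteria come from a simulation, derivatives are usually unavailable and may not exist. The natural first-order goal is then Pareto-Clarke criticality: no direction tangent to the feasible region should be a descent direction for all the criteria at once.

For directional direct search under general constraints, results of this kind rest on the analysis of mesh adaptive direct search by Audet and Dennis~\cite{AD06}. Cust\'odio, Madeira, Vaz, and Vicente~\cite{DMS} carried that analysis over to several objectives with Direct Multisearch (DMS), which evaluates only feasible points. Bigeon, Le Digabel, and Salomon~\cite{BLS} admitted infeasible points through a progressive barrier. Silva and Cust\'odio~\cite{SC} did so through a filter, in the tradition of~\cite{AD04,FL}, combined with an inexact restoration step. Their main convergence result for this method, DMS-FILTER-IR, is Theorem~3.20 of~\cite{SC}.

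The proofs of criticality in~\cite{BLS,DMS,SC} share a two-stage plan. A sign condition is first established along refining directions that are hypertangent. It is then extended to the tangent cone, using Rockafellar's theorem relating the two cones~\cite{Roc} and the limit formula for the Clarke-Jahn derivative in~\cite[Proposition~3.9]{AD06}. We know of no shorter route in the literature. Recent work on DMS quotes the theorem from~\cite{DMS} (see~\cite[Theorem~2.4]{CPS}), and the recent single-objective analysis in~\cite{ADS} also works with hypertangent refining directions. Vicente and Cust\'odio~\cite{VC} treat tangent refining directions, for a single objective and for Rockafellar derivatives.

Here we prove the theorem of Silva and Cust\'odio in one stage, directly from the definitions. The earlier proofs base their difference quotients at the poll center, and so they need a hypertangent direction to keep the other endpoint feasible. We move both endpoints, by an amount proportional to the error in the direction. Both then remain feasible whatever the direction is, and the second stage disappears.

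The ingredients have precedents. The framework of refining subsequences, and the inequality that we draw from a rejected poll point, come from~\cite{AD06,DMS,SC}. Displacing a point by a small multiple of a hypertangent vector is a classical device: it underlies Rockafellar's theorem and, as we recall it, also occurs in the proof of~\cite[Proposition~3.9]{AD06}. Our contribution is to apply it once, to the poll step itself, where it replaces both results.

Section~\ref{sec:algorithm} recalls the method, and Section~\ref{sec:convergence} contains the complete proof. Section~\ref{sec:comparison} compares it with the earlier argument, and Section~\ref{sec:conclusions} concludes.

\section{The inexact restoration DMS filter algorithm}
\label{sec:algorithm}

The problem studied in~\cite{SC} is
\begin{equation}\label{MOO}
\min_{x\in\Upsilon}\ F(x)=(f_1(x),\ldots,f_m(x))^\top,
\qquad \Upsilon=\{x\in X\mid C(x)\leq 0\},
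\end{equation}
where $X\subseteq\mathbb{R}^n$ collects the unrelaxable constraints. Violation of the relaxable constraints $C(x)\leq0$ is measured by a function $h\geq0$, which vanishes exactly where they hold. Given $h_{\max}>0$, and writing $f_{m+1}=h$, the method works on
\begin{equation}\label{MOO2}
\min_{x\in\bar X}\ \bar F(x)=(f_1(x),\ldots,f_{m+1}(x))^\top,
\qquad \bar X=\{x\in X\mid h(x)\leq h_{\max}\}.
\end{equation}
A point $z$ \emph{dominates} $x$ if $\bar F(z)\leq\bar F(x)$ componentwise and $\bar F(z)\neq\bar F(x)$.

DMS-FILTER-IR stores a finite list $L_k\subseteq\bar X$, in which no point dominates another and each point carries a step size. Iteration $k$ runs as follows.
\begin{enumerate}
\item \textbf{Selection.} Pick $x_k\in L_k$, with step size $\alpha_k>0$.
\item \textbf{Search.} Optionally, try finitely many points.
\item \textbf{Inexact restoration.} If the list is unchanged and $h(x_k)>0$, try a point of $X$ nearest to $x_k$ among those that reduce $h$ by a prescribed factor.
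\item \textbf{Poll.} If the list is still unchanged, try all the \emph{poll points} $x_k+\alpha_kd$, $d\in D_k$. Here $D_k$ is a positive spanning set whose elements satisfy $0<d_{\min}\leq\|d\|\leq d_{\max}$, with bounds independent of $k$.
\item \textbf{Update.} If no point was accepted, the iteration is \emph{unsuccessful} and the step size of $x_k$ is reduced. Otherwise the step sizes involved are kept or increased.
\end{enumerate}
Accepted points enter the list, and dominated points leave it.

\section{Convergence analysis}
\label{sec:convergence}

We first isolate the two properties of the algorithm that are needed and fix the terminology. The proofs are all in Section~\ref{sec:results} and invoke no outside result.

\subsection{Globalization strategies}

Two acceptance rules are allowed in~\cite{SC}. With integer lattices, trial points are confined to a mesh, and we set $\bar\rho=0$. With sufficient decrease, $\bar\rho$ is a positive forcing function. In both cases $\bar\rho(t)/t\to0$ as $t\downarrow0$, and a trial point $y\in\bar X$ is rejected only if some list point $z$ satisfies $\bar F(z)-\bar\rho(\alpha_k)\leq\bar F(y)$ componentwise. Thus, by construction:
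\begin{itemize}
\item[(P1)] No point of $L_k$ dominates $x_k$.
\item[(P2)] If $y\in\bar X$ is a poll point of an unsuccessful iteration $k$, then some $z\in L_k$ satisfies $f_j(z)\leq f_j(y)+\bar\rho(\alpha_k)$ for $j=1,\ldots,m+1$.
\end{itemize}
The purpose of these strategies is to drive a subsequence of step sizes to zero. We do not revisit that separate question, since the main theorem of~\cite{SC} takes a convergent refining subsequence as a hypothesis.

\subsection{Sequences and stationarity}

Let $\bar x\in Y\subseteq\mathbb{R}^n$. In the applications $Y$ is $\bar X$ or $\Upsilon$. We write $B(x;\epsilon)$ for an open ball, and $t_k\downarrow0$ for positive numbers tending to zero. The following notions are standard~\cite{AD06,Clarke,DMS,Jahn}.

\begin{definition}\label{def:cones}
The tangent cone $T_Y(\bar x)$ consists of the vectors $v$ such that, whenever $x_k\to\bar x$ in $Y$ and $t_k\downarrow0$, there are $v_k\to v$ with $x_k+t_kv_k\in Y$. The hypertangent cone $H_Y(\bar x)$ consists of the vectors $d$ for which there is $\epsilon>0$ with
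\[
y+tw\in Y\quad\text{for all } y\in Y\cap B(\bar x;\epsilon),\ w\in B(d;\epsilon),\ 0<t<\epsilon.
\]
\end{definition}

\begin{definition}\label{def:derivative}
For a real function $g$ that is Lipschitz continuous near $\bar x$, the Clarke-Jahn derivative relative to $Y$ along $v\in\mathbb{R}^n$ is
\[
g^\circ(\bar x;v)=\limsup_{\substack{x\to\bar x,\ t\downarrow0\\ x\in Y,\ x+tv\in Y}}\frac{g(x+tv)-g(x)}{t}.
\]
\end{definition}

In~\cite{SC} this formula is applied to hypertangent vectors, and the value at a tangent vector $v$ is taken to be the limit of $g^\circ(\bar x;d)$ as $d\to v$ in $H_Y(\bar x)$. Our proof covers both conventions.

\begin{definition}
The point $\bar x$ is Pareto-Clarke critical for $(f_1,\ldots,f_q)$ on $Y$ if $\max_{j\leq q}f_j^\circ(\bar x;v)\geq0$ for all $v\in T_Y(\bar x)$. When these functions are strictly differentiable at $\bar x$, it is Pareto-Clarke-KKT critical if $\max_{j\leq q}\nabla f_j(\bar x)^\top v\geq0$ for all $v\in T_Y(\bar x)$.
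\end{definition}

\begin{definition}\label{def:refining}
A subsequence $\{x_k\}_{k\in K}$ is refining if its iterations are unsuccessful and $\lim_{k\in K}\alpha_k=0$. Suppose that it converges to $\bar x$. A refining direction relative to $Y$ is a limit $\lim_{k\in K'}d_k/\|d_k\|$, where $K'\subseteq K$ is infinite, $d_k\in D_k$, and $x_k+\alpha_kd_k\in Y$ for $k\in K'$. We denote by $R_Y$ the set of positive multiples of these directions.
\end{definition}

Refining directions are unit vectors, so their density in the tangent cone is understood up to scaling. It means that $T_Y(\bar x)\subseteq\cl R_Y$.

\subsection{Convergence results}
\label{sec:results}

The following proposition compares the slopes of arbitrary feasible chords with the Clarke-Jahn derivative. Neither $u$ nor $v$ has to belong to any cone.

\begin{proposition}\label{prop:chord}
Let $H_Y(\bar x)\neq\emptyset$ and let $g$ be Lipschitz continuous near $\bar x$. There is $\kappa>0$ such that, whenever $x_k,y_k\in Y$, $x_k\to\bar x$, $t_k\downarrow0$, and $(y_k-x_k)/t_k\to u$,
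\[
\limsup_{k}\frac{g(y_k)-g(x_k)}{t_k}\ \leq\ g^\circ(\bar x;v)+\kappa\|v-u\|
\qquad\text{for all } v\in\mathbb{R}^n.
\]
\end{proposition}

\begin{proof}
Fix $d\in H_Y(\bar x)$ with its constant $\epsilon$, and put $e=2d/\epsilon$ and $\delta=\min\{\epsilon,\epsilon^2/2\}$. Then
\begin{equation}\label{eq:push}
y+se+r\in Y\quad\text{whenever } y\in Y\cap B(\bar x;\delta)\text{ and }\|r\|\leq s<\delta.
\end{equation}
This is trivial for $s=0$. For $s>0$ it is Definition~\ref{def:cones} with $t=2s/\epsilon$ and $w=d+r/t$.

Let $r_k=x_k+t_kv-y_k$ and $s_k=\|r_k\|$, so that $s_k/t_k\to\|v-u\|$. Since $s_k\to0$ and $x_k,y_k\to\bar x$, property~\eqref{eq:push} shows that, for large $k$, the set $Y$ contains both
\[
p_k:=x_k+s_ke\qquad\text{and}\qquad p_k+t_kv=y_k+s_ke+r_k.
\]
If $\lambda>0$ is a Lipschitz constant for $g$ near $\bar x$, then for large $k$
\[
g(y_k)-g(x_k)\ \leq\ g(p_k+t_kv)-g(p_k)+\lambda(2\|e\|+1)s_k.
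\]
Divide by $t_k$ and take upper limits. As $p_k\to\bar x$, the claim follows with $\kappa=\lambda(2\|e\|+1)$.
\end{proof}

We now apply the proposition to the chords that join poll centers to rejected poll points. Part~(a) below contains Theorem~3.19 of~\cite{SC}, and parts~(b) and~(c) give its Theorem~3.20.

\begin{theorem}\label{thm:main}
Let $\{x_k\}_{k\in K}$ be a refining subsequence of DMS-FILTER-IR, under either globalization strategy, with limit $\bar x\in\bar X$. Suppose that $H_{\bar X}(\bar x)\neq\emptyset$ and that $\bar F$ is Lipschitz continuous near $\bar x$. Then there is $\kappa>0$ such that the derivatives relative to $\bar X$ satisfy
\begin{equation}\label{eq:main}
\max_{1\leq j\leq m+1}f_j^\circ(\bar x;v)\ \geq\ -\kappa\|v-u\|
\qquad\text{for all } v\in\mathbb{R}^n,\ u\in R_{\bar X}.
\end{equation}
In particular:
\begin{itemize}
\item[(a)] For every refining direction $d$, some $j$ satisfies $f_j^\circ(\bar x;d)\geq0$.
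\item[(b)] If the refining directions are dense in $T_{\bar X}(\bar x)$, then $\bar x$ is Pareto-Clarke critical for Problem~\eqref{MOO2}.
\item[(c)] In these conclusions $f_j^\circ(\bar x;v)$ may be replaced by $\nabla f_j(\bar x)^\top v$ for each $f_j$ that is strictly differentiable at $\bar x$. If all components are, the point in~(b) is Pareto-Clarke-KKT critical.
\end{itemize}
\end{theorem}

\begin{proof}
Write $u=\sigma\lim_{k\in K'}d_k/\|d_k\|$ with $\sigma>0$, as in Definition~\ref{def:refining}. For $k\in K'$, set
\[
y_k=x_k+\alpha_kd_k\in\bar X,\qquad t_k=\alpha_k\|d_k\|/\sigma.
\]
Then $(y_k-x_k)/t_k\to u$, and the bounds on $\|d_k\|$ give $t_k\downarrow0$ and $\bar\rho(\alpha_k)/t_k\to0$.

Let $z_k\in L_k$ be the point that (P2) provides for $y_k$. By (P1), $f_j(x_k)\leq f_j(z_k)$ for at least one $j$. Hence
\begin{equation}\label{eq:reject}
\max_j\,\bigl(f_j(y_k)-f_j(x_k)\bigr)\ \geq\ -\bar\rho(\alpha_k).
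\end{equation}
Let $\kappa$ be the largest of the constants of Proposition~\ref{prop:chord} for $f_1,\ldots,f_{m+1}$. Since upper limits commute with finite maxima,
\[
0\ \leq\ \max_j\,\limsup_{k\in K'}\frac{f_j(y_k)-f_j(x_k)}{t_k}
\ \leq\ \max_jf_j^\circ(\bar x;v)+\kappa\|v-u\|.
\]
This is~\eqref{eq:main}. Its right-hand side is continuous in $v$, so the inequality also holds if the derivatives along $v$ are defined as limits over hypertangent directions.

For~(a), take $u=v=d$. For~(b), fix $v\in T_{\bar X}(\bar x)$ and let $u\to v$ in $R_{\bar X}$. For~(c), strict differentiability makes the quotients in Definition~\ref{def:derivative} converge to $\nabla f_j(\bar x)^\top v$.
\end{proof}

Along feasible subsequences the component $h$ can be dropped. This gives the results of~\cite[Corollaries~3.22 and~3.23]{SC} on the original problem, under the lattice globalization assumed there.

\begin{corollary}\label{cor:feasible}
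Suppose that globalization uses integer lattices, and let $\{x_k\}_{k\in K}\subseteq\Upsilon$ be a refining subsequence with limit $\bar x\in\Upsilon$. If $H_\Upsilon(\bar x)\neq\emptyset$ and $F$ is Lipschitz continuous near $\bar x$, then all conclusions of Theorem~\ref{thm:main} hold with $\Upsilon$, $m$, and Problem~\eqref{MOO} in place of $\bar X$, $m+1$, and Problem~\eqref{MOO2}.
\end{corollary}

\begin{proof}
Now $x_k,y_k\in\Upsilon$ and $\bar\rho=0$, so (P2) gives $h(z_k)\leq h(y_k)=0=h(x_k)$. As $z_k$ does not dominate $x_k$, we have $f_j(x_k)\leq f_j(z_k)$ for some $j\leq m$. Thus~\eqref{eq:reject} holds with the maximum over $j\leq m$. The rest of the proof is unchanged, with $Y=\Upsilon$ in Proposition~\ref{prop:chord}.
\end{proof}

\section{Comparison with earlier proofs}
\label{sec:comparison}

Nothing in this section is needed for the proofs above.

\subsection{Steps that are removed}

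Theorem~3.20 of~\cite{SC} is proved by reference to the argument of~\cite[Theorem~4.9]{DMS}, which is also followed in~\cite{BLS}. Written out, that argument has four steps.
\begin{enumerate}
\item Prove the sign condition along hypertangent refining directions, by a dominance inequality and a Lipschitz estimate~\cite[Proposition~3.18 and Theorem~3.19]{SC}.
\item Approximate a tangent direction by hypertangent refining directions. This uses the fact that a nonempty hypertangent cone is the interior of the tangent cone and is dense in it~\cite{Clarke,Roc}.
\item Show that the Clarke-Jahn derivatives converge along this approximation~\cite[Lemma~3.8 and Proposition~3.9]{AD06}.
\item Extract a further subsequence on which the index $j$ is constant, and pass to the limit.
\end{enumerate}
Our whole proof is about as long as the first step: it too consists of one dominance inequality and one Lipschitz estimate. The other three steps are not needed. In fact, no property of the tangent cone is used in Section~\ref{sec:results}, not even its definition.

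The translation is what permits this. Suppose that $Y$ is a closed disk, that $x_k=\bar x$ lies on its boundary, and that $v\neq0$ is tangent to the circle. Then $x_k+tv\notin Y$ for every $t>0$, so no admissible quotient along $v$ is based at the poll center. There is one based at $p_k$, and Proposition~\ref{prop:chord} uses it. For $Y=\mathbb{R}^n$ and $v=u$ no translation is necessary, and the proposition reduces to a familiar property of the Clarke derivative (see, e.g., \cite[Proposition~3.7]{PIP}).

\subsection{Conventions}

Three remarks confirm that no strength is lost through our choice of definitions. Throughout, $H_Y(\bar x)\neq\emptyset$.

First, the limit used in~\cite{SC} to define derivatives along tangent vectors exists and agrees with Definition~\ref{def:derivative}. Taking $y_k=x_k+t_ku$ in Proposition~\ref{prop:chord} gives $g^\circ(\bar x;u)\leq g^\circ(\bar x;v)+\kappa\|v-u\|$. Since $g^\circ(\bar x;0)=0$, the function $g^\circ(\bar x;\cdot)$ is finite and Lipschitz continuous on all of $\mathbb{R}^n$. Also, every $v\in T_Y(\bar x)$ is a limit of hypertangent vectors. To see this, let $\sigma>0$, $x_k\to\bar x$ in $Y$, $t_k\downarrow0$, and $w_k\to v+\sigma e$. With $v_k$ as in Definition~\ref{def:cones}, property~\eqref{eq:push} gives
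\[
x_k+t_kw_k=(x_k+t_kv_k)+\sigma t_ke+o(t_k)\in Y\quad\text{for large }k.
\]
The sequences were arbitrary, so $v+\sigma e\in H_Y(\bar x)$. The formula of Audet and Dennis is therefore a by-product of the proof.

Second, the definition of a refining direction in~\cite{SC} asks for ``feasible'' poll points. In Corollary~\ref{cor:feasible} we read this as membership of $\Upsilon$, but the statements of~\cite{SC} also follow if it is read as membership of $\bar X$. Along a feasible subsequence, Definition~\ref{def:cones} gives $R_{\bar X}\cap H_\Upsilon(\bar x)\subseteq R_\Upsilon$. It also shows that $H_\Upsilon(\bar x)$ is open and contained in $T_\Upsilon(\bar x)$, where it is dense by the previous paragraph. Hence $T_\Upsilon(\bar x)\subseteq\cl R_{\bar X}$ implies $T_\Upsilon(\bar x)\subseteq\cl R_\Upsilon$.

Third, the last assertion of~\cite[Theorem~3.20]{SC} names $F$ as the strictly differentiable function, whereas the KKT condition for Problem~\eqref{MOO2} also involves $\nabla h$. For this reason Theorem~\ref{thm:main}(c) is stated component by component. If $h$ is only Lipschitz continuous, the condition holds with $h^\circ(\bar x;v)$ in the last position.

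\section{Conclusions}
\label{sec:conclusions}

The stationarity results of Silva and Cust\'odio follow from one inequality, \eqref{eq:main}, which is obtained by translating rejected poll steps along a fixed hypertangent vector. The inequality also applies to refining directions outside the hypertangent cone, and it remains informative without density: if a direction $v$ is within $\eta$ of a refining direction, then $f_j^\circ(\bar x;v)\geq-\kappa\eta$ for some $j$.

Only (P1), (P2), and the bounds on the poll directions were required of the algorithm. The same proof therefore applies to DMS itself, with any search or restoration step.

\begin{thebibliography}{99}

\bibitem{PIP}
C.~Audet, A.~Brilli, Y.~Diouane, S.~Le~Digabel, E.~J. Silva, and C.~Tribes.
A penalty-interior point method combined with MADS for equality and inequality constrained optimization.
arXiv:2601.20811, 2026.

\bibitem{AD04}
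C.~Audet and J.~E. Dennis, Jr.
A pattern search filter method for nonlinear programming without derivatives.
\emph{SIAM J. Optim.}, 14:980--1010, 2004.

\bibitem{AD06}
C.~Audet and J.~E. Dennis, Jr.
Mesh adaptive direct search algorithms for constrained optimization.
\emph{SIAM J. Optim.}, 17:188--217, 2006.

\bibitem{ADS}
C.~Audet, T.~Denorme, Y.~Diouane, S.~Le~Digabel, and C.~Tribes.
Adaptive direct search algorithms with relaxable and quantifiable constraints.
arXiv:2607.05183, 2026.

\bibitem{BLS}
J.~Bigeon, S.~Le~Digabel, and L.~Salomon.
Handling of constraints in multiobjective blackbox optimization.
arXiv:2204.00904, 2022.

\bibitem{Clarke}
F.~H. Clarke.
\emph{Optimization and Nonsmooth Analysis}.
Wiley, New York, 1983. Reissued by SIAM, Philadelphia, 1990.

\bibitem{DMS}
A.~L. Cust\'odio, J.~F.~A. Madeira, A.~I.~F. Vaz, and L.~N. Vicente.
Direct multisearch for multiobjective optimization.
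\emph{SIAM J. Optim.}, 21:1109--1140, 2011.

\bibitem{CPS}
A.~L. Cust\'odio, M.~Pozzi, and E.~J. Silva.
Exploring polynomial models in the search step of Direct Multisearch.
arXiv:2607.04902, 2026.

\bibitem{FL}
R.~Fletcher and S.~Leyffer.
Nonlinear programming without a penalty function.
\emph{Math. Program.}, 91:239--269, 2002.

\bibitem{Jahn}
J.~Jahn.
\emph{Introduction to the Theory of Nonlinear Optimization}.
Springer, Berlin, 1996.

\bibitem{Roc}
R.~T. Rockafellar.
Generalized directional derivatives and subgradients of nonconvex functions.
\emph{Canad. J. Math.}, 32:257--280, 1980.

\bibitem{SC}
E.~J. Silva and A.~L. Cust\'odio.
An inexact restoration direct multisearch filter approach to multiobjective constrained derivative-free optimization.
arXiv:2401.08277, January 2024. Statement numbers refer to this version.

\bibitem{VC}
L.~N. Vicente and A.~L. Cust\'odio.
Analysis of direct searches for discontinuous functions.
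\emph{Math. Program.}, 133:299--325, 2012.

\end{thebibliography}
\end{document}
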